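\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\SR}{\mathcal{S}_R}
\DeclareMathOperator{\lcs}{lcs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Exact Trade-Off Between Deformation Stability\\ and Discriminability in Feature Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mathematical theory of deep convolutional networks asks for feature extractors that are translation-invariant, non-expansive, and stable to deformations, and that still tell different signals apart. We determine how well this can be done by any map into any Hilbert space. Let $\delta$ be the largest feature distance that can be guaranteed between signals of bandwidth $R$ that are not approximately deformations of each other. Under Mallat's original requirements, which concern $C^2$ deformations, we prove that $\log(1/\delta)\sim(\log\log R)^2/(4\log 2)$ in every dimension. More generally, we find the asymptotics of $\log(1/\delta)$, with the exact leading constant, for deformations of every smoothness $s\in[1,2]$ and for stability constants ranging from bounded to polynomial in $R$. The law changes abruptly at $s=1$. For polynomial stability constants, $\delta$ is essentially a power of $\log R$ whose exponent is a step function. The optimum is attained by an explicit deep convolutional network. We also obtain a single norm-preserving extractor that is stable on all of $L^2(\Rd)$, determines every signal up to translation, and is asymptotically optimal.
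\end{abstract}

\section{Introduction}
A feature extractor for handwritten digits should ignore the position of a digit and should react only mildly to noise and to changes of handwriting. It should also keep a ``3'' away from an ``8''. The first requirements are met by a constant map, so their interest lies in how far they can be reconciled with the last one.

Mallat \cite{Mallat} formalized the first requirements as translation invariance, non-expansiveness, and Lipschitz stability to diffeomorphisms, and designed the wavelet scattering transform around them. Wiatowski and B\"olcskei \cite{WB,WB2} extended scattering to general semi-discrete frames in order to capture wider classes of features. Stability of these networks has since been studied in depth \cite{NT,GT}. Their ability to discriminate is usually expressed through norm preservation \cite{Mallat,FG,Getter}. The map $f\mapsto\|f\|_2$, however, is invariant, non-expansive, stable, and norm-preserving. This leaves a basic question: how far apart can a stable feature extractor keep signals that are really different, and what does an optimal extractor look like?

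\paragraph*{Contributions}
We answer this question without any assumption on the architecture. Theorem \ref{thm:main} gives the optimal separation as a function of the bandwidth, the stability constant, and the smoothness of the deformations, with the exact constant in the exponent. The separation always tends to zero as the bandwidth grows, but more slowly than any power of the bandwidth. The impossibility part applies in particular to trained networks of any size. The matching construction alternates patch extraction, a norm-preserving non-linearity, and pooling over small affine maps. Theorem \ref{thm:single} combines such networks into one extractor that meets Mallat's requirements on all of $L^2(\Rd)$ and loses nothing but the position of the signal.

\paragraph*{Notation and preparatory material}
We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the measure or cardinality of a set. Hilbert space norms, including that of $L^2(\Rd)$, are denoted by $\|\cdot\|$. The closed ball of radius $r$ about the origin is $B_r$. We put $t_y(x):=x+y$ and $T_yf:=f\circ t_{-y}$. Compositions of maps of $\Rd$ are written by juxtaposition, so that $f\circ ht_y$ is the function $x\mapsto f(h(x+y))$. Logarithms are natural, $\E$ denotes expectation, and $A\sim B$ means $A/B\to1$. The positive constants $C,c$ may change from line to line. They depend on $d$ only, except in Theorem \ref{thm:main}, Proposition \ref{prop:ach}, and Appendix \ref{app:thm}, where they may also depend on the fixed parameters $s,\eta,\alpha$.

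\section{Stable feature extractors and their margin}
A field $\tau\in C^1(\Rd,\Rd)$ is \emph{admissible} if $\|D\tau\|_\infty\le1/2$. Then $\Id-\tau$ is a diffeomorphism, and it acts on signals by $F_\tau f(x):=f(x-\tau(x))$. For $s\in[1,2]$ we measure the size of $\tau$ by
\[
|\tau|_s:=\|D\tau\|_\infty+[D\tau]_s,\qquad [D\tau]_s:=\sup_{x\ne y}\frac{|D\tau(x)-D\tau(y)|}{|x-y|^{s-1}}.
\]

\begin{definition}
A map $\Phi$ from $L^2(\Rd)$ to a Hilbert space is \emph{$(s,K)$-stable} if, for all $f,g\in L^2(\Rd)$ and all admissible $\tau$ with $|\tau|_s<\infty$,
\begin{align}
\|\Phi f-\Phi g\|&\le\|f-g\|,\label{eq:ne}\\
\|\Phi(F_\tau f)-\Phi f\|&\le K|\tau|_s\|f\|.\label{eq:st}
\end{align}
\end{definition}

Constant fields have $|\tau|_s=0$, so \eqref{eq:st} includes translation invariance. The case $s=2$ corresponds to Mallat's requirement \cite[Eq.~(2)]{Mallat}. The range $1\le s<2$ was considered by Nicola and Trapasso \cite{NT}. Note that $|\tau|_1$ is comparable to $\|D\tau\|_\infty$.

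We test discriminability on signals of unit extent and root-mean-square bandwidth at most $R$,
\[
\SR:=\{f\in H^1(\Rd)\ :\ \operatorname{supp}f\subseteq B_1,\ \|f\|=1,\ \|\nabla f\|\le R\}.
\]

\begin{definition}
Fix $\eta\in(0,1]$. A pair $(f,g)$ is \emph{dissimilar} if $\|F_\tau f-g\|\ge\eta$ for every admissible $\tau$. The \emph{margin} of $\Phi$ at bandwidth $R$ is the infimum of $\|\Phi f-\Phi g\|$ over all dissimilar pairs in $\SR$. The \emph{optimal margin} $\delta_s(R,K)$ is the supremum of the margins of all $(s,K)$-stable maps.
\end{definition}

Multiplying $\Phi$ by a scalar shows that
\begin{equation}\label{eq:mono}
\delta_s(R,K)\le\delta_s(R,K')\le(K'/K)\,\delta_s(R,K),\qquad K\le K'.
\end{equation}

\section{A convolutional network with affine pooling}\label{sec:net}
All features in our network are non-negative functions on a measure space $\Omega$ of channels. Squares and square roots of features are taken channel by channel. For non-negative $u\in L^2(\Omega)$ let $M_nu:=\|u\|^{1-n}u^{\otimes n}\in L^2(\Omega^n)$, with $M_n0:=0$. The non-linearity is a lacunary mixture of these normalized tensor powers.

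\begin{definition}
Let $\eps=2^{-I}$ with $I\in\mathbb N$. Put $w_i:=2^{-i}$ for $1\le i<I$ and $w_I:=2^{1-I}$. For $r\in\mathbb N$ define
\[
\MM_ru:=\big(\sqrt{w_i}\,M_{2^ir}u\big)_{i=1}^I,
\]
a function on the disjoint union of the spaces $\Omega^{2^ir}$.
\end{definition}

A network is specified by a depth $k\ge1$, an accuracy $\eps=2^{-I}\le c_0/k^2$, and scales $0<\ell_0<\dots<\ell_k$ with ratios $\beta_j:=\ell_j/\ell_{j-1}\ge\eps^{-2}$. We set
\[
Q_j:=[-\ell_j,\ell_j]^d,\qquad r_j:=\lceil C_0\log\beta_j\rceil,\qquad\Lambda_j:=\sqrt{(I+1)r_j}.
\]
Here $c_0$ is sufficiently small and $C_0$ sufficiently large, in terms of $d$. The \emph{parameter at scale $\ell_j$} of the affine map $h(x)=x+Ax+\ell_jb$ is $(A,b)\in\mathbb R^{d^2+d}$. Its Euclidean norm is denoted by $|h|_j$.

For every $n$ fix a smooth $\theta_n\ge0$ supported in the unit ball of $\mathbb R^n$ with $\int\theta_n^2=1$. We call $t^{-n}\theta_n(\cdot/t)^2$ the bump density of radius $t$. We use the following independent random variables as a notation for averages. The point $X_0\in\Rd$ has the bump density of radius $\ell_0$. The point $Y_j$ is uniform on $Q_j$. The affine map $h_j$ has a parameter at scale $\ell_j$ with the bump density of radius $\eps^2$.

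\begin{definition}\label{def:net}
Let $\Phi_0f\in[0,\infty)^5$ consist of the positive and negative parts of the real and imaginary parts of $\E f(X_0)$, and the standard deviation of $f(X_0)$. For $1\le j\le k$ let
\[
P_jf:=\big(\Phi_{j-1}(f\circ t_y)\big)_{y\in Q_j},\qquad
\Phi_jf:=\Big(\E\big[\MM_{r_j}P_j(f\circ h_j)\big]^2\Big)^{1/2},
\]
where $Q_j$ carries normalized Lebesgue measure. The $j$-th feature map is $V_jf(x):=\Phi_j(f\circ t_x)$, $x\in\Rd$, and the output of the network is
\[
\Phi f:=\Big(\int_{\Rd}\big(V_kf(x)\big)^2\,\mathrm dx\Big)^{1/2}.
\]
\end{definition}

The network is deterministic. Regard $a\mapsto\Phi_j(f\circ a)$ as a function on the affine group. Each layer then extracts a patch from the previous layer, applies $\MM_{r_j}$, and performs $L^2$-pooling by a group convolution.

\begin{proposition}\label{prop:net}
There is a constant $C_1\ge1$ such that, with $G_0:=1$ and $G_j:=\prod_{i\le j}(C_1\Lambda_i)$, the following hold.
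\begin{enumerate}
\item[(a)] $\Phi$ is positively homogeneous, norm-preserving, and $G_k$-Lipschitz.
\item[(b)] $\Phi$ satisfies \eqref{eq:st} with constant
$C\eps^{-2}G_k\big(1+\sum_{j=1}^k\ell_j^s/(\ell_{j-1}G_{j-1})\big)$.
\item[(c)] Suppose that $f$ satisfies
\begin{equation}\label{eq:H}
\|f\|=1,\qquad\int_{|x|>\eps\ell_k}|f|^2\le\eps,\qquad\sup_{|t|\le2\ell_0}\|T_tf-f\|\le2\eps,
\end{equation}
and that $g$ does too. Then there is an admissible $\tau$ with $\|D\tau\|_\infty\le Ck\eps$ and
\[
\|F_\tau f-g\|\le2\|\Phi f-\Phi g\|+C(k^2\eps)^{1/4}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:net}. Part (c) turns closeness of features into a deformation that matches the two signals.

\section{Main result}
Put $\sigma_0:=0$ and $\sigma_k:=1+s+\dots+s^{k-1}$.

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $s\in[1,2]$, and $\eta\in(0,1]$. Let $R\to\infty$, and let $K$ depend on $R$.
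\begin{enumerate}
\item[(i)] If $s>1$ and $e\le K=R^{o(1)}$, then
\[
\log\frac1{\delta_s(R,K)}\sim\frac{(\log\log R)^2-(\log\log K)^2}{4\log s}.
\]
\item[(ii)] If $s=1$ and $e\le K=R^{o(1)}$, then, with $\kappa:=\max\{\log K,\sqrt{\log R}\}$,
\[
\log\frac1{\delta_1(R,K)}\sim\sqrt{\kappa^2+\log R\,\log\kappa}-\kappa.
\]
\item[(iii)] If $K=R^\alpha$ with $\alpha>0$ fixed, and $k$ is the least integer with $\alpha\sigma_k\ge1$, then
\[
c\,\Big(\frac1{\log R}\Big)^{k/2}\le\delta_s(R,K)\le C\Big(\frac{\log\log R}{\log R}\Big)^{k/2}.
\]
\end{enumerate}
In each case the lower bound on the margin is attained by a scalar multiple of a network from Definition \ref{def:net}. In (iii) this network has depth $k$.
\end{theorem}

In particular, by \eqref{eq:mono}, for every fixed $K>0$,
\begin{equation}\label{eq:fixed}
\log\frac1{\delta_s(R,K)}\sim
\begin{cases}
(\log\log R)^2/(4\log s),&1<s\le2,\\[1mm]
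\sqrt{\tfrac12\log R\,\log\log R},&s=1.
\end{cases}
\end{equation}
The leading terms depend neither on the dimension nor on $\eta$. Under Mallat's requirements the optimal margin is thus smaller than every fixed negative power of $\log R$, and our network attains it with about $\log_2\log R$ layers. Part (iii) says that the exponent of $\log R$ does not change as $\alpha$ decreases, until $\alpha$ crosses one of the values $1/\sigma_k$. At that point the margin drops by a factor of about $\sqrt{\log R}$ and our network acquires one more layer. These thresholds are consequences of \eqref{eq:ne} and \eqref{eq:st} alone.

The bandwidth need not be known in advance.

\begin{theorem}\label{thm:single}
There is $K=K(d)$ such that, for every $s\in[1,2]$, some $(s,K)$-stable map $\Phi^\star$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\Phi^\star f\|=\|f\|$ for all $f\in L^2(\Rd)$.
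\item[(b)] For $f,g\in L^2(\Rd)$, $\Phi^\star f=\Phi^\star g$ if and only if $g$ is a translate of $f$.
\item[(c)] For every $\eta\in(0,1]$, the margin of $\Phi^\star$ obeys the optimal asymptotics \eqref{eq:fixed}.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} results from optimizing the following two bounds, in which $K\ge1$.

\begin{proposition}[Achievability]\label{prop:ach}
Let $x_1,\dots,x_k\ge1$ satisfy $\sum_jx_j\ge\log R$ and
\begin{equation}\label{eq:ach}
x_j\le\log K+(s-1)\sum_{i>j}x_i+\frac12\sum_{i<j}\log x_i,\qquad1\le j\le k.
\end{equation}
Then $\delta_s(R,K)\ge(C\log 2k)^{-k}(x_1\cdots x_k)^{-1/2}$.
\end{proposition}

\begin{proposition}[Converse]\label{prop:conv}
There is a constant $C_2$ such that the following holds for $R\ge C_2$. Let $1\le k\le\log R$, let $r_1,\dots,r_k$ be positive integers, and put $\Pi_j:=r_1\cdots r_j$. If
\begin{equation}\label{eq:conv}
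\sigma_{k-1}\log K+\sum_{j=1}^ks^{j-1}\Big(\frac12\log\Pi_j+C_2r_j\log\log R\Big)\le\log R,
\end{equation}
then $\delta_s(R,K)\le C\,\Pi_k^{-1/2}$.
\end{proposition}

Proposition \ref{prop:conv} is proved in Appendix \ref{app:conv}. Proposition \ref{prop:ach} and both theorems are proved in Appendix \ref{app:thm}.

\begin{remark}
The converse uses \eqref{eq:ne} and \eqref{eq:st} only for smooth non-negative signals in $\SR$ and smooth fields $\tau$. Its proof is unchanged if $\|\tau\|_\infty\|f\|$ is added to the right-hand side of \eqref{eq:st}. It therefore also covers extractors that are only approximately translation-invariant.
\end{remark}

\section{Relation to earlier results}
Mallat's stability theorem \cite[Theorem 2.12]{Mallat} and its extension to $s>1$ in \cite{NT} have a mixed scattering norm in place of $\|f\|$. This norm can be infinite on a dense subset of $L^2(\Rd)$ \cite{FG}. The bound of Wiatowski and B\"olcskei \cite[Theorem 1]{WB} holds for general frames but grows linearly in the bandwidth. In our terms, linear growth is the first step, $k=1$, of Theorem \ref{thm:main}(iii). Getter and Trapasso \cite{GT} determine the Sobolev regularity needed for stability of wave-packet scattering. These results concern particular architectures and give no lower bound on distances between features. For $s=1$, Theorem \ref{thm:single} gives an estimate of the form sought in \cite[Eq.~(1.6)]{NT}, though for a different extractor.

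For translations alone, Cahill, Iverson, and Mixon \cite{CIM} asked whether $\ell^2(\mathbb Z)$ modulo shifts has a bi-Lipschitz embedding into Hilbert space. Das and Rosendal \cite{DR} showed that it does not.

The closest quantitative work concerns the edit distance between strings of length $n$. Ostrovsky and Rabani \cite{OR} embedded it into $\ell^1$ with distortion $\exp(O(\sqrt{\log n\log\log n}))$. Recent preprints of OpenAI \cite{OAI} match this up to a constant factor in the exponent. The case $s=1$ of \eqref{eq:fixed} is an analogue for signals in which the constant is determined. It does not follow from those results, since squared Hilbert distances are more general than $\ell^1$ distances. We know of no counterpart in the literature to parts (i) and (iii) of Theorem \ref{thm:main}.

Several ideas are borrowed. The recursive comparison of overlapping windows at several accuracies comes from \cite{OR}. The sequence of patch extraction, homogeneous kernel map, and pooling is that of convolutional kernel networks \cite{BM}. Convolutional layers on groups larger than the translation group appear in \cite{SM}. The Fourier method for non-embeddability is due to Khot and Naor \cite{KN}, and recursive substitution of shifted words is used in \cite{AKO}. We attribute the use of distinct prime periods along a tree, and the dichotomy behind \eqref{eq:dich}, to the line of work in \cite{OAI}, and claim no originality for them. All arguments we need are given in full.

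The exact constants rest on three further ingredients. The pooling inequality of Lemma \ref{lem:pool} has leading constant one, so errors add over the layers instead of multiplying. Affine pooling removes the first-order part of a deformation, which produces the dependence on $s$. In the converse, tapered words and infinitesimal deformations with random signs allow each level to be essentially as short as \eqref{eq:ach} predicts.

Our results describe the worst case over $\SR$. The network has a continuum of channels and mixes them, so it is not a scattering network, and we make no claim about its computational cost.

\appendices
\section{Tensor powers and pooling}\label{app:pool}
For non-negative $u,v$ put $\cos(u,v):=\langle u,v\rangle/(\|u\|\|v\|)\in[0,1]$, with value $0$ if $u$ or $v$ vanishes. We have $\|M_nu\|=\|u\|$ and $\cos(M_nu,M_nv)=\cos(u,v)^n$. Since
\begin{equation}\label{eq:radial}
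\|u-v\|^2=(\|u\|-\|v\|)^2+2\|u\|\|v\|(1-\cos(u,v))
\end{equation}
and $1-t^n\le n(1-t)$, the map $M_n$ is $\sqrt n$-Lipschitz. As $\sum w_i=1$ and $\sum w_i2^i=I+1$, the map $\MM_r$ is norm-preserving and $\Lambda$-Lipschitz with $\Lambda=\sqrt{(I+1)r}$.

For any measure $\mu$, the triangle inequality in $L^2(\mu)$, applied in each channel, gives
\begin{equation}\label{eq:pool}
\Big\|\Big(\int u_a^2\,\mathrm d\mu(a)\Big)^{1/2}-\Big(\int v_a^2\,\mathrm d\mu(a)\Big)^{1/2}\Big\|^2\le\int\|u_a-v_a\|^2\,\mathrm d\mu(a).
\end{equation}
The next lemma says that two pooled families are hardly more correlated than their best-matching members.

\begin{lemma}\label{lem:pool}
Let $(u_a)$ and $(v_b)$ be measurable families of non-negative functions of norm at most $B$, indexed by probability spaces. Suppose that each family can be partitioned into at most $N$ measurable classes of diameter at most $\eps B/\Lambda$, and that $r\ge\log(N/\eps)$. Put $U:=(\E(\MM_ru_a)^2)^{1/2}$, $V:=(\E(\MM_rv_b)^2)^{1/2}$, and $\rho:=\sup_{a,b}\cos(u_a,v_b)$. Then
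\[
\langle U,V\rangle\le\rho\,\|U\|\|V\|+5\eps B^2.
\]
\end{lemma}

\begin{proof}
Replace every member of a class by one representative of that class. By \eqref{eq:pool} this moves $U$ and $V$ by at most $\eps B$. Hence it changes each of $\langle U,V\rangle$ and $\|U\|\|V\|$ by at most $2\eps B^2$. It remains to treat families of at most $N$ members, with probabilities $p_a$ and $q_b$, with error $\eps B^2$.

If $1-\rho<\eps$, the Cauchy--Schwarz inequality suffices. Otherwise let $i_0\in\{1,\dots,I\}$ be minimal with $2^{i_0}(1-\rho)\ge1$. Write $U=(\sqrt{w_i}U_i)_i$ and $V=(\sqrt{w_i}V_i)_i$, so that $\|U_i\|=\|U\|$ and $\|V_i\|=\|V\|$. Pointwise $U_i\le\sum_a\sqrt{p_a}\,M_{2^ir}u_a$, and similarly for $V_i$. For $i\ge i_0$ this gives
\[
\langle U_i,V_i\rangle\le\sum_{a,b}\sqrt{p_aq_b}\,B^2\rho^{2^ir}\le NB^2e^{-r}\le\eps B^2.
\]
For $i<i_0$ use $\langle U_i,V_i\rangle\le\|U\|\|V\|$ and $\sum_{i<i_0}w_i=1-2^{1-i_0}\le\rho$.
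\end{proof}

\section{Proof of Proposition \ref{prop:net}}\label{app:net}
We use the local norms $\|f\|_{(j)}^2:=|Q_j|^{-1}\int_{2Q_j}|f|^2$.

\subsection{Energy and Lipschitz continuity}
Appendix \ref{app:pool} gives
\begin{equation}\label{eq:layer}
\|\Phi_jf-\Phi_jg\|^2\le\Lambda_j^2\,\E\|\Phi_{j-1}(f\circ h_jt_{Y_j})-\Phi_{j-1}(g\circ h_jt_{Y_j})\|^2.
\end{equation}
Put $X_j:=h_j(Y_j+X_{j-1})$. Then
\begin{equation}\label{eq:energy}
\|\Phi_jf\|^2=\E|f(X_j)|^2,\qquad\|\Phi_jf-\Phi_jg\|^2\le(\Lambda_1\cdots\Lambda_j)^2\,\E|(f-g)(X_j)|^2.
\end{equation}
For $j=0$ this follows by splitting second moments into squared mean and variance, and the general case follows by induction. The same induction shows that the integrands in Definition \ref{def:net} depend continuously on $y$, $h_j$, and $x$, so all objects are well defined. Homogeneity is clear. Applying \eqref{eq:energy} to $f\circ t_x$ and $g\circ t_x$, integrating over $x$, and using \eqref{eq:pool} proves (a). It also gives $\|V_jf\|=\|f\|$.

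Inductively $X_{j-1}\in2Q_{j-1}\subseteq2\eps^2Q_j$. So the density of $Y_j+X_{j-1}$ is at most $|Q_j|^{-1}$, equals $|Q_j|^{-1}$ on $(1-2\eps^2)Q_j$, and vanishes outside $(1+2\eps^2)Q_j$. An affine map with $|h|_j\le2\eps^2$ moves points of $2Q_j$ by at most $C\eps^2\ell_j$. Hence $X_j\in2Q_j$, so that $\Phi_jf$ depends only on the restriction of $f$ to $2Q_j$. Moreover, for such $h$,
\begin{equation}\label{eq:flat}
\frac{1-C\eps}{|Q_j|}\int_{(1-\eps)Q_j}|f|^2\le\|P_j(f\circ h)\|^2\le\frac{1+C\eps}{|Q_j|}\int_{(1+\eps)Q_j}|f|^2.
\end{equation}
Similarly, for affine $a$ with $|Da-\Id|\le1/2$,
\begin{equation}\label{eq:loc}
\E\|f\circ at_{Y_j}\|_{(j-1)}^2\le\frac C{|Q_j|}\int_{a((1+2\eps^2)Q_j)}|f|^2.
\end{equation}
The right-hand side is at most $C\|f\|_{(j)}^2$ if $|a|_j\le2\eps^2$.

\subsection{Deformation stability}
We begin with $\Phi_0$. Let $\tau$ be admissible with $\nu:=\sup_{2Q_0}(|\tau|/\ell_0+|D\tau|)\le c$. Let $p$ and $p'$ be the densities of $X_0$ and $X_0-\tau(X_0)$. Both are supported in $2Q_0$, and $|\sqrt{p'}-\sqrt p|\le C\nu\ell_0^{-d/2}$. So the means of $f$ under $p$ and $p'$ are at most $C\|f\|_{(0)}$ in modulus and differ by at most $C\nu\|f\|_{(0)}$. The standard deviation is $\min_{z\in\mathbb C}\|(f-z)\sqrt p\|$, with the minimum attained at the mean, so it also changes by at most $C\nu\|f\|_{(0)}$. Thus
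\begin{equation}\label{eq:base}
\|\Phi_0(F_\tau f)-\Phi_0f\|\le C\nu\|f\|_{(0)}.
\end{equation}

Next, for all $j\ge0$ and affine $a$ with $|a|_j\le c\eps^2$,
\begin{equation}\label{eq:aff}
\|\Phi_j(f\circ a)-\Phi_jf\|\le C\eps^{-2}|a|_j\|f\|_{(j)}.
\end{equation}
For $j=0$ this follows from \eqref{eq:base}. For $j\ge1$, passing from $f$ to $f\circ a$ replaces the density $q$ of the parameter of $h_j$ by the density $q'$ of the parameter of $ah_j$. Left multiplication by $a$ acts on parameters as an affine map within $C|a|_j$ of the identity. Hence $q'$ is supported in the ball of radius $2\eps^2$, and $\|\sqrt{q'}-\sqrt q\|\le C\eps^{-2}|a|_j$. Apply \eqref{eq:pool}, with Lebesgue measure, to $\sqrt{q(h)}\,\MM_{r_j}P_j(f\circ h)$ and $\sqrt{q'(h)}\,\MM_{r_j}P_j(f\circ h)$. Together with \eqref{eq:flat} this yields \eqref{eq:aff}.

We now show by induction that
\begin{equation}\label{eq:ind}
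\|\Phi_j(F_\tau f)-\Phi_jf\|\le\Big(C\eps^{-2}\Big(\frac{|\tau(0)|}{\ell_j}+|D\tau(0)|\Big)+\Gamma_j[D\tau]_s\Big)\|f\|_{(j)},
\end{equation}
where $\Gamma_0:=C\ell_0^{s-1}$ and $\Gamma_j:=C_1\Lambda_j(\Gamma_{j-1}+\eps^{-2}\ell_j^s/\ell_{j-1})$. We claim this whenever $|\tau(0)|+|\tau|_s$ is below a positive threshold, which may depend on the network but not on $f$.

The case $j=0$ follows from \eqref{eq:base}. For $j\ge1$ write $\Id-\tau=a(\Id-\tau_1)$, where $a$ is the affine map tangent to $\Id-\tau$ at $0$. Then $|\tau_1|_s\le C|\tau|_s$, $[D\tau_1]_s\le2[D\tau]_s$, $\tau_1(0)=0$, and $D\tau_1(0)=0$. By \eqref{eq:aff}, the difference $\Phi_j(f\circ a)-\Phi_jf$ accounts for the first term in \eqref{eq:ind}, with a constant independent of $j$. For $|h|_j\le\eps^2$ and $y\in Q_j$ we have
\[
(\Id-\tau_1)ht_y=ht_y(\Id-\tau'),\qquad\tau'(x):=(Dh)^{-1}\tau_1(h(y+x)).
\]
Here $|\tau'|_s\le C|\tau|_s$ and
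\[
|\tau'(0)|\le C\ell_j^s[D\tau]_s,\qquad|D\tau'(0)|\le C\ell_j^{s-1}[D\tau]_s,\qquad[D\tau']_s\le C[D\tau]_s.
\]
Apply \eqref{eq:layer}, the induction hypothesis for $f\circ aht_y$ and $\tau'$, and \eqref{eq:loc}. For $C_1$ large enough we obtain $\|\Phi_j(F_\tau f)-\Phi_j(f\circ a)\|\le\Gamma_j[D\tau]_s\|f\|_{(j)}$. This proves \eqref{eq:ind}.

Let now $|\tau|_s$ be small, and put $\varphi:=\Id-\tau$ and $\tau_x:=\tau(x+\cdot)-\tau(x)$. Then $V_k(F_\tau f)(x)=\Phi_k(F_{\tau_x}(f\circ t_{\varphi(x)}))$. A change of variables gives $(\Phi f)^2=\int\Phi_k(f\circ t_{\varphi(x)})^2\det D\varphi(x)\,\mathrm dx$. By \eqref{eq:pool} and \eqref{eq:ind},
\begin{align*}
\|\Phi(F_\tau f)-\Phi f\|^2&\le\int\big\|\Phi_k(F_{\tau_x}(f\circ t_{\varphi(x)}))-\sqrt{\det D\varphi(x)}\,\Phi_k(f\circ t_{\varphi(x)})\big\|^2\mathrm dx\\
&\le C(\eps^{-2}+\Gamma_k)^2|\tau|_s^2\|f\|^2.
\end{align*}
Solving the recursion for $\Gamma_k$ gives the constant in (b).

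To remove the smallness assumption, put $\varphi_i:=\Id-(i/n)\tau$ and $f_i:=f\circ\varphi_n\varphi_i^{-1}$ for $0\le i\le n$. Then $f_0=F_\tau f$, $f_n=f$, and $\|f_i\|\le C\|f\|$. The signal $f_i$ is the deformation of $f_{i+1}$ by the field $n^{-1}\tau\circ\varphi_i^{-1}$. This field has derivative $n^{-1}\big(D\tau\,(D\varphi_i)^{-1}\big)\circ\varphi_i^{-1}$, and hence size at most $C|\tau|_s/n$. For large $n$, summing the $n$ estimates proves (b).

\subsection{Recovering a deformation}
We first check the covering hypothesis of Lemma \ref{lem:pool}. Consider a family $P_j(f\circ a)$ in which the affine maps $a$ satisfy $|Da-\Id|\le\eps^2$ and $|a|_j\le C$. Let $B^2$ bound both $\|P_j(f\circ a)\|^2$ and the right-hand side of \eqref{eq:loc} on this family. If the parameters of $a$ and $a'$ differ by $\gamma\le c\eps^2/\beta_j$, then $|(at_y)^{-1}a't_y|_{j-1}\le C\beta_j\gamma$ for $y\in Q_j$. So \eqref{eq:aff} gives
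\[
\|P_j(f\circ a)-P_j(f\circ a')\|\le C\eps^{-2}\beta_j\gamma B.
\]
Cells of diameter $c\eps^3/(\beta_j\Lambda_j)$ in parameter space therefore give a partition as in the lemma, with $N\le(C\beta_j\Lambda_j\eps^{-3})^{d^2+d}$. Since $\beta_j\ge\eps^{-2}$, we have $\log(N/\eps)\le C\log(\beta_jr_j)\le r_j$ once $C_0$ is large. Lemma \ref{lem:pool} thus applies to any two such families.

\begin{lemma}\label{lem:desc}
Let $1\le j\le k$ and $\|f\|,\|g\|\le2$. There are smooth diffeomorphisms $\psi,\psi'$, with derivatives everywhere within $C\eps$ of the identity, such that
\[
\langle V_{j-1}(f\circ\psi),V_{j-1}(g\circ\psi')\rangle\ge\langle V_jf,V_jg\rangle-C\sqrt\eps.
\]
\end{lemma}

\begin{proof}
We first work on the cube $Q_j$. Let $S:=(1+3\eps)Q_j\setminus(1-3\eps)Q_j$ and
\[
A^2:=\|f\|_{(j)}^2+\|g\|_{(j)}^2,\qquad\Delta^2:=\eps A^2+|Q_j|^{-1}\int_S(|f|^2+|g|^2),
\]
so that $\sqrt\eps A\le\Delta\le CA$. By \eqref{eq:flat}, the numbers $\|P_j(f\circ h)\|^2$ with $|h|_j\le\eps^2$ differ from their average $\|\Phi_jf\|^2$ by at most $C\Delta^2$. Hence $\|P_j(f\circ h)\|$ is within $C\Delta$ of $\|\Phi_jf\|$, and likewise for $g$. Apply Lemma \ref{lem:pool} with $B=CA$, and choose $h,h'$ with $|h|_j,|h'|_j\le\eps^2$ that attain the supremum $\rho$ up to $\eps$. Then
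\begin{equation}\label{eq:best}
\langle P_j(f\circ h),P_j(g\circ h')\rangle\ge\langle\Phi_jf,\Phi_jg\rangle-CA\Delta.
\end{equation}

Take a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $(1-\eps)Q_j$, is supported in the interior of $Q_j$, and satisfies $|\nabla\zeta|\le C/(\eps\ell_j)$. The maps $\Id+\zeta\cdot(h-\Id)$ and $\Id+\zeta\cdot(h'-\Id)$ have derivatives within $C\eps$ of the identity. Let $\psi,\psi'$ be any diffeomorphisms that agree with these maps on $Q_j$. For $y\in(1-2\eps)Q_j$, locality gives $V_{j-1}(f\circ\psi)(y)=V_{j-1}(f\circ h)(y)$, and likewise for $g$. For the other $y\in Q_j$, the points $h(y+X_{j-1})$ and $h'(y+X_{j-1})$ lie in $S$. By \eqref{eq:energy}, these $y$ contribute at most $C\Delta^2$ to the left-hand side of \eqref{eq:best}. Since features are non-negative,
\begin{equation}\label{eq:tile}
\frac1{|Q_j|}\int_{Q_j}\langle V_{j-1}(f\circ\psi)(y),V_{j-1}(g\circ\psi')(y)\rangle\,\mathrm dy\ge\langle\Phi_jf,\Phi_jg\rangle-CA\Delta.
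\end{equation}

Now let $A(x),\Delta(x)$ be the quantities associated with $f\circ t_x$ and $g\circ t_x$, and put
\[
J(x):=\langle V_jf(x),V_jg(x)\rangle-CA(x)\Delta(x).
\]
We have $\int A^2\le C$ and $\int\Delta^2\le C\eps$, so $\int J\ge\langle V_jf,V_jg\rangle-C\sqrt\eps$. By averaging, some translate $\mathcal G$ of the lattice $2\ell_j\mathbb Z^d$ satisfies $|Q_j|\sum_{x\in\mathcal G}J(x)\ge\int J$. Carry out the construction above on every tile $x+Q_j$, $x\in\mathcal G$. The local maps equal the identity near the boundaries of the tiles. They therefore fit together to smooth maps $\psi,\psi'$ with derivatives within $C\eps$ of the identity, and such maps are diffeomorphisms. Summing \eqref{eq:tile} over the tiles proves the lemma.
\end{proof}

Let $f,g$ satisfy \eqref{eq:H}. We first undo the output pooling and the top layer together. Put $Q':=(1-2\eps)Q_k$ and
\[
u_{x,h}:=|Q'|^{1/2}P_k(f\circ t_xh),\qquad x\in Q',\quad|h|_k\le\eps^2.
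\]
Define $v_{x,h}$ from $g$ in the same way. As $x+(1-\eps)Q_k\supseteq B_{\eps\ell_k}$, all these functions have norm $1+O(\eps)$ by \eqref{eq:flat}. Take $x$ uniform on $Q'$ and $h=h_k$. The pooled function of Lemma \ref{lem:pool} is then $U=(\int_{Q'}(V_kf)^2)^{1/2}$. Since $0\le U\le\Phi f$, we have $\|\Phi f-U\|^2\le1-\|U\|^2\le C\eps$, and likewise for $g$. The lemma gives $\langle\Phi f,\Phi g\rangle\le\rho+C\sqrt\eps$. Choose $a=t_xh$ and $a'=t_{x'}h'$ that attain $\rho$ up to $\eps$. By non-negativity,
\[
\langle V_{k-1}(f\circ a),V_{k-1}(g\circ a')\rangle\ge\langle u_{x,h},v_{x',h'}\rangle\ge\langle\Phi f,\Phi g\rangle-C\sqrt\eps.
\]

Apply Lemma \ref{lem:desc} for $j=k-1,\dots,1$ and compose the resulting maps. All partial compositions have derivatives within $Ck\eps$ of the identity, so all signals involved have norm $1+O(k\eps)\le2$. We obtain diffeomorphisms $\psi,\psi'$ with
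\[
\|V_0(f\circ\psi)-V_0(g\circ\psi')\|^2\le\|\Phi f-\Phi g\|^2+Ck\sqrt\eps.
\]
Write $\mathcal Af(x):=\E f(x+X_0)$. The first four channels of $V_0$ show that
\[
\|\mathcal A(f\circ\psi)-\mathcal A(g\circ\psi')\|\le\sqrt2\,\|V_0(f\circ\psi)-V_0(g\circ\psi')\|.
\]
Jensen's inequality and a change of variables give
\[
\|f\circ\psi-\mathcal A(f\circ\psi)\|^2\le C\ell_0^{-d}\int_{|t|\le2\ell_0}\|T_tf-f\|^2\,\mathrm dt\le C\eps^2,
\]
and likewise for $g$. Hence $\|f\circ\psi-g\circ\psi'\|\le\sqrt2\|\Phi f-\Phi g\|+C(k^2\eps)^{1/4}$. Part (c) follows with $\Id-\tau:=\psi(\psi')^{-1}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}
We construct a random pair of signals that is always dissimilar, but whose features are close in mean square for every stable map.

\subsection{From words to signals}
Let $\Sigma$ be a finite alphabet. Consider smooth non-negative functions $(\chi_\nu)_{\nu\in\Sigma}$ of unit norm, supported in $B_{1/20}$. We call them \emph{$\gamma$-incoherent} if $\langle F_\tau\chi_\nu,\chi_{\nu'}\rangle\le\gamma$ for all $\nu\ne\nu'$ and all admissible $\tau$. Let $\mathbf e$ be the first coordinate vector. A \emph{realization at scale $\ell$} of a word $W\in\Sigma^N$ is a function
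\[
\sum_{i=1}^Na_i\,\ell^{-d/2}\chi_{W_i}\big((x-x_i\mathbf e)/\ell\big),\qquad x_{i+1}-x_i\ge\ell,\quad0\le a_i\le\sqrt{2/N}.
\]
We write $\lcs(W,W')$ for the length of a longest common subsequence of two words.

\begin{lemma}\label{lem:word}
Let $f,g$ be realizations of $W,W'\in\Sigma^N$ at the same scale, built from a $\gamma$-incoherent family. Then, for every admissible $\tau$,
\[
\langle F_\tau f,g\rangle\le2\gamma+2^{1+d/2}\lcs(W,W')/N.
\]
\end{lemma}

\begin{proof}
Link $i$ to $i'$ if the support of the deformed $i$-th summand of $f$ meets that of the $i'$-th summand of $g$. Take two links, and let $p$ and $p'$ be the signed distances between the corresponding centres in $f$ and in $g$. Admissibility gives $|p-p'|\le\frac12(|p'|+\ell/10)+\ell/5=|p'|/2+\ell/4$. Each of $p,p'$ is zero or at least $\ell$ in modulus, so they both vanish or have the same sign. The links therefore form an increasing partial matching. A link between different letters contributes at most $2\gamma/N$, because admissibility is preserved by translation and rescaling. A link between equal letters contributes at most $2^{1+d/2}/N$, because $F_\tau$ has norm at most $2^{d/2}$. There are at most $\lcs(W,W')$ links of the second kind.
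\end{proof}

\begin{lemma}\label{lem:letters}
For every $\gamma\in(0,1)$ there is $C_\gamma$ such that every finite alphabet with $|\Sigma|\ge2$ has a $\gamma$-incoherent family with $\|\nabla\chi_\nu\|\le C_\gamma\log|\Sigma|$.
\end{lemma}

\begin{proof}
Put $\gamma':=\gamma/(2+2^{1+d/2})$ and $q:=\lceil e^3/\gamma'^2\rceil$. Fix a smooth $\chi\ge0$ of unit norm supported in $B_{1/20}$, and consider the $q$ functions $A^{id/2}\chi(A^i\cdot)$, $1\le i\le q$. By the $L^1$--$L^\infty$ inequality they are $CA^{-d/2}$-incoherent, hence $\gamma'$-incoherent for large $A$. Two independent uniform words of length $N$ over these $q$ letters have a common subsequence of length $t=\lceil\gamma'N\rceil$ with probability at most $\binom Nt^2q^{-t}\le e^{-\gamma'N}$. For $N=\lceil2\log|\Sigma|/\gamma'\rceil$, a union bound gives $|\Sigma|$ words with pairwise $\lcs\le\gamma'N$. Realize them with $\ell=1/(40N)$, $x_i=i\ell$, and $a_i=N^{-1/2}$, and apply Lemma \ref{lem:word}.
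\end{proof}

\subsection{The words}
Let $m:=\lceil(\log R)^3\rceil$. The first $m+1$ primes are at most $p:=m^2$. Put $K_j:=K$ for $j<k$ and $K_k:=1$. Starting from $\ell_k:=1$, define for $j=k,\dots,1$
\begin{equation}\label{eq:nj}
n_j:=\big\lceil k^2p^{r_j}K_j\ell_j^{1-s}\Pi_j^{1/2}\big\rceil,\qquad\ell_{j-1}:=\ell_j/(100mn_j).
\end{equation}
Then
\[
\log(1/\ell_{j-1})\le s\log(1/\ell_j)+\log K_j+\tfrac12\log\Pi_j+Cr_j\log\log R.
\]
For large $C_2$, condition \eqref{eq:conv} therefore gives $1/\ell_0\le R/(\log R)^3$. In particular $n_j\le R$.

Take the complete $m$-ary tree of height $k$, with root $o$ and leaves at height $0$. The children of a node $v$ are $v_1,\dots,v_m$. Assign to every node one of the first $m+1$ primes, as follows: $p_o:=2$, and the children of $v$ receive the $m$ primes other than $p_v$. Write $v\succeq\lambda$ if $v$ lies on the path from $o$ to the leaf $\lambda$, endpoints included. Consider the finite abelian group
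\[
Z:=\prod_\lambda Z_\lambda,\qquad Z_\lambda:=\prod_{v\succeq\lambda}\mathbb Z/p_v\mathbb Z.
\]
Let $e_v\in Z$ have entry $1$ in the coordinates $(\lambda,v)$ with $v\succeq\lambda$, and entry $0$ elsewhere. It has order $p_v$. For internal nodes put $u_v:=e_v+\sum_ie_{v_i}$.

The alphabet $\Sigma$ consists of the pairs $(\lambda,z_\lambda)$ with $z_\lambda\in Z_\lambda$, so $\log|\Sigma|\le(\log R)^2$ for large $R$. For $z\in Z$ let $W_\lambda(z)$ be the single letter $(\lambda,z_\lambda)$. For $v$ of height $j\ge1$ let $W_v(z)$ be the concatenation, over $t=1,\dots,n_j$, of the \emph{rows}
\[
W_{v_1}(z+tu_v)\,W_{v_2}(z+tu_v)\cdots W_{v_m}(z+tu_v).
\]
This word has length $N_j:=\prod_{i\le j}(mn_i)$ and depends only on those $z_\lambda$ with $v\succeq\lambda$.

\begin{lemma}\label{lem:lcs}
If $v$ has height $j$ and $p_v\nmid b$, then for every $z\in Z$
\[
\lcs\big(W_v(z),W_v(z+be_v)\big)\le\epsilon_jN_j,\qquad\epsilon_j:=2j\log_2(R)/m.
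\]
\end{lemma}

\begin{proof}
For $j=0$ the two letters differ. Let $j\ge1$ and fix a common subsequence. Number the child words in each of the two words by $1,\dots,mn_j$. Link $q$ to $q'$ if the subsequence matches a letter of the $q$-th child word to a letter of the $q'$-th. The links form a chain in the product order. Different children use disjoint sets of letters, so linked indices satisfy $q\equiv q'\pmod m$. Hence $q+q'$ increases by at least $2$ from one link to the next, and there are at most $mn_j$ links. The pairs of rows $(t,t')$ that contain links also form a chain, so there are at most $2n_j$ of them.

A link in the rows $t$ and $t'=t+\Delta$ compares $W_{v_i}(z')$ with $W_{v_i}(z'+(b+\Delta)e_v+\Delta e_{v_i})$, where $z'=z+tu_v$. The recursion inside $W_{v_i}$ never changes a coordinate $(\lambda,v)$. So the two words have a common letter only if $p_v\mid b+\Delta$, and this forces $\Delta\ne0$. Since $|\Delta|\le R$, at most $\log_2R$ of the primes $p_{v_i}$ divide $\Delta$. For all other $i$ the induction hypothesis applies. The subsequence therefore has length at most $mn_j\epsilon_{j-1}N_{j-1}+2n_j\log_2(R)N_{j-1}=\epsilon_jN_j$.
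\end{proof}

\subsection{The signals}
Take $(\chi_\nu)$ from Lemma \ref{lem:letters} with $\gamma:=\frac18(2/3)^d$. We taper the rows. For $1\le t\le n_j$ let $a_{j,t}$ be a positive multiple of $\min\{1,\,4kt/n_j,\,4k(n_j+1-t)/n_j\}$, normalized by $\sum_ta_{j,t}^2=1$. Put $a_{j,t}:=0$ for all other $t\in\mathbb Z$. The minimum is below $1$ for at most $n_j/(2k)$ indices, whence
\begin{equation}\label{eq:taper}
a_{j,t}^2\le\frac1{n_j}\Big(1-\frac1{2k}\Big)^{-1},\qquad\sum_{t\in\mathbb Z}(a_{j,t}-a_{j,t-1})^2\le\frac{64k^2}{n_j^2}.
\end{equation}
Give every internal node a real offset $y_v\in[0,2]$, and write $y=(y_v)$. Define $f_\lambda^{z,y}:=\ell_0^{-d/2}\chi_{(\lambda,z_\lambda)}(\cdot/\ell_0)$ and, for $v$ of height $j\ge1$,
\begin{equation}\label{eq:sig}
f_v^{z,y}:=\sum_t\sum_{i=1}^m\frac{a_{j,t}}{\sqrt m}\,T_{(m(t+y_v)+i)\ell_{j-1}\mathbf e}\,f_{v_i}^{z+tu_v,\,y}.
\end{equation}
By induction, the summands have disjoint supports, and $f_v^{z,y}$ has unit norm and is supported in $B_{\ell_j/20}$.

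Let $f^{z,y}:=f_o^{z,y}$. For every $j$, this signal is a weighted sum of translates of functions $f_v^{z',y}$ with $v$ of height $j$. We call these summands the \emph{blocks} of height $j$. Their centres are at least $\ell_j$ apart. The blocks that belong to a given node $v$ have total squared norm $m^{j-k}$.

We have $\|\nabla f^{z,y}\|\le C(\log R)^2/\ell_0\le R$, so $f^{z,y}\in\SR$. By \eqref{eq:taper} and $(1-\frac1{2k})^{-k}\le2$, the signal $f^{z,y}$ is a realization of $W_o(z)$ at scale $\ell_0$. Since $\epsilon_k\le3/\log R$, Lemmas \ref{lem:word} and \ref{lem:lcs} give $\langle F_\tau f^{z,y},f^{z+e_o,y}\rangle\le\frac12(2/3)^d$ for large $R$ and all admissible $\tau$. Also $\|F_\tau f^{z,y}\|^2\ge(2/3)^d$. Consequently
\begin{equation}\label{eq:far}
\|F_\tau f^{z,y}-f^{z+e_o,y}\|\ge1\qquad\text{for all $z$, $y$, and admissible $\tau$.}
\end{equation}

\subsection{The features are close}
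Let $\Phi$ be $(s,K)$-stable and put $\Psi(z,y):=\Phi(f^{z,y})$. Let $z$ and $y$ be independent and uniformly distributed. We first show that, for $1\le j\le k$,
\begin{equation}\label{eq:step}
\sum_{v\text{ of height }j}\E\|\Psi(z+u_v,y)-\Psi(z,y)\|^2\le C\big(kK_j\ell_j^{1-s}/n_j\big)^2.
\end{equation}

By \eqref{eq:ne}, $\Psi$ is Lipschitz in $y$. It is therefore differentiable almost everywhere, by Rademacher's theorem for Lipschitz maps from $\mathbb R^n$ to a Hilbert space \cite[Ch.~6]{BL}. Fix an interior point of differentiability and signs $\varsigma_v$ for the nodes of height $j$. Replacing every such $y_v$ by $y_v+h\varsigma_v$, with $h$ small, translates each block of $v$ by $h\varsigma_vm\ell_{j-1}\mathbf e$. Multiply each of these displacements by a smooth cutoff that equals $1$ within distance $\ell_j/4$ of the centre of the block and vanishes beyond distance $\ell_j/2$. The sum $\tau$ of these fields is admissible, and $F_\tau$ effects all the translations at once. It satisfies $\|\tau\|_\infty\le|h|/n_j$ and $|\tau|_s\le C|h|\ell_j^{1-s}/n_j$. For $j=k$ there is only one block, and we take $\tau$ constant instead. Letting $h\to0$ in \eqref{eq:st} gives $\|\sum_v\varsigma_v\partial_{y_v}\Psi\|\le CK_j\ell_j^{1-s}/n_j$. Averaging the square over all signs yields
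\begin{equation}\label{eq:grad}
\sum_{v\text{ of height }j}\|\partial_{y_v}\Psi\|^2\le C\big(K_j\ell_j^{1-s}/n_j\big)^2\qquad\text{almost everywhere.}
\end{equation}

Let $y+1_v$ denote $y$ with $y_v$ increased by one, where $y_v\le1$. In \eqref{eq:sig}, replacing $(z,y)$ by $(z+u_v,y+1_v)$ only replaces $a_{j,t}$ by $a_{j,t-1}$. Blocks of the other nodes of height $j$ do not change. By \eqref{eq:ne} and \eqref{eq:taper},
\[
\|\Psi(z+u_v,y+1_v)-\Psi(z,y)\|^2\le64\,m^{j-k}k^2/n_j^2.
\]
Compare $\Psi(z+u_v,y)$ with $\Psi(z,y)$ by way of $\Psi(z+u_v,y+1_v)$ if $y_v\le1$, and by way of $\Psi(z,y-1_v)$ otherwise. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\[
\E\|\Psi(z+u_v,y)-\Psi(z,y)\|^2\le128\,m^{j-k}k^2/n_j^2+4\,\E\|\partial_{y_v}\Psi\|^2.
\]
Summing over the $m^{k-j}$ nodes of height $j$ and using \eqref{eq:grad} proves \eqref{eq:step}.

Now expand $\Psi(z,y)=\sum_\xi\widehat\Psi(\xi,y)\xi(z)$ in the characters $\xi$ of $Z$, and put $\mu(\xi):=\E\|\widehat\Psi(\xi,y)\|^2$. By Parseval's identity,
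\begin{equation}\label{eq:pars}
\E\|\Psi(z+u,y)-\Psi(z,y)\|^2=\sum_\xi\mu(\xi)|\xi(u)-1|^2,\qquad u\in Z.
\end{equation}
Call $v$ \emph{active} for $\xi$ if $\xi(e_v)\ne1$, and set
\[
E_j:=\sum_\xi\mu(\xi)\,\big|\{v\text{ of height }j:\ v\text{ is active for }\xi\}\big|.
\]
For a leaf $\lambda$, the mean of $|\xi(be_\lambda)-1|^2$ over $b\in\mathbb Z/p_\lambda\mathbb Z$ is $2$ if $\lambda$ is active and $0$ otherwise. Moreover $\|f^{z+be_\lambda,y}-f^{z,y}\|^2\le2m^{-k}$, as the letters are non-negative. Summing over the $m^k$ leaves and using \eqref{eq:ne} and \eqref{eq:pars}, we get $E_0\le1$.

Suppose that $v$ has height $j\ge1$, is active, and has fewer than $r_j$ active children. Then $\xi(u_v)$ is a non-empty product of at most $r_j$ roots of unity of distinct prime orders. Its order lies between $2$ and $p^{r_j}$, so $|\xi(u_v)-1|\ge p^{-r_j}$. Hence, for every $\xi$ and every $v$ of height $j$,
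\begin{equation}\label{eq:dich}
\mathbf 1\{v\text{ active}\}\le\frac1{r_j}\sum_{i=1}^m\mathbf 1\{v_i\text{ active}\}+p^{2r_j}|\xi(u_v)-1|^2.
\end{equation}
Multiply by $\mu(\xi)$ and sum over $\xi$ and $v$. With \eqref{eq:pars}, \eqref{eq:step}, and \eqref{eq:nj} this gives $E_j\le E_{j-1}/r_j+C/(k^2\Pi_j)$. By induction $\Pi_kE_k\le C$. Since $e_o$ has order two,
\[
\E\|\Psi(z+e_o,y)-\Psi(z,y)\|^2=4E_k\le C/\Pi_k.
\]
Some pair $(f^{z,y},f^{z+e_o,y})$ therefore has feature distance at most $C\Pi_k^{-1/2}$. By \eqref{eq:far} this pair is dissimilar. \hfill$\square$

\section{Proofs of Proposition \ref{prop:ach} and Theorems \ref{thm:main} and \ref{thm:single}}\label{app:thm}

\subsection{Proof of Proposition \ref{prop:ach}}
Let $\eps$ be the largest power of two below $c\eta^4/k^2$. Take the network with $\ell_k:=1/\eps$ and $\beta_j:=\eps^{-2}e^{x_j}$. Then $\ell_0\le\eps/R$, so every signal in $\SR$ satisfies \eqref{eq:H}. For small $c$, Proposition \ref{prop:net}(c) gives $\|\Phi f-\Phi g\|\ge\eta/4$ for all dissimilar pairs in $\SR$. We have $x_j\le\Lambda_j^2\le Cx_j(\log2k)^2$. By \eqref{eq:ach},
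\[
\frac{\ell_j^s}{\ell_{j-1}}=\beta_j\ell_j^{s-1}\le\eps^{-3}\exp\Big(x_j-(s-1)\sum_{i>j}x_i\Big)\le\eps^{-3}KG_{j-1}.
\]
By Proposition \ref{prop:net}(a) and (b), dividing $\Phi$ by $Ck\eps^{-5}G_k$ gives an $(s,K)$-stable map. This divisor is at most $(C\log2k)^k(x_1\cdots x_k)^{1/2}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Write $\delta:=\delta_s(R,K)$, $L:=\log R$, and $\omega:=\log L$. In (i) and (iii) let $\kappa:=\log K$. The sequence
\begin{equation}\label{eq:geo}
x_j:=\kappa s^{k-j},\qquad1\le j\le k,
\end{equation}
satisfies $x_j=\kappa+(s-1)\sum_{i>j}x_i$, and hence \eqref{eq:ach}. Its sum is $\kappa\sigma_k$.

\emph{Part (iii).} Since $\kappa\sigma_k\ge L$, Proposition \ref{prop:ach} with \eqref{eq:geo} gives the lower bound. Since $\alpha\sigma_{k-1}<1$, condition \eqref{eq:conv} holds with $r_j:=\lfloor cL/\omega\rfloor$ for small $c$. This gives the upper bound.

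\emph{Part (i).} Put $n:=\log_s(L/\kappa)$, so that $n\to\infty$ and $n\le C\omega$. The claimed asymptotic value is
\[
H:=\frac{\omega^2-(\log\kappa)^2}{4\log s}=\frac n4(\omega+\log\kappa)\ge\frac{n\omega}4.
\]
Proposition \ref{prop:ach} with \eqref{eq:geo} and $k:=\lceil n\rceil+1$ gives
\[
\log\frac1\delta\le\frac k2\log\kappa+\frac{k(k-1)}4\log s+o(n\omega)=H+o(n\omega).
\]
For the opposite inequality we may assume $\kappa\ge\omega^4$. Indeed, raising $\kappa$ to $\omega^4$ does not decrease $\delta$ and changes $H$ by a factor $1+o(1)$. Let $k:=\lfloor n\rfloor-k_0$, where the constant $k_0\in\mathbb N$ is so large that $\sigma_{k-1}\kappa\le L/2$. Let $r_j:=\lfloor Ls^{-j}\omega^{-3}\rfloor\ge1$. The sum in \eqref{eq:conv} is at most $Cs^k\omega^2+CkL/\omega^2=o(L)$, so \eqref{eq:conv} holds. Thus
\[
\log\frac1\delta\ge\frac12\sum_{j=1}^k(\omega-j\log s)-O(k\log\omega)=H-o(n\omega).
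\]

\emph{Part (ii).} Let $H$ again denote the claimed value. If $\log K<\sqrt L$, then $H\sim\sqrt{L\omega/2}$. By \eqref{eq:mono}, raising $\log K$ to $\sqrt L$ changes $\log\delta$ by at most $\sqrt L=o(H)$. So we may assume $\kappa=\log K\ge\sqrt L$. Put $u:=\log\kappa\in[\omega/2,\omega]$, and let $n>0$ solve
\[
n\kappa+n^2u/4=L.
\]
Then $H=nu/2$ and $n\le\sqrt L\le\kappa$. Also $n\to\infty$, because $\kappa=o(L)$.

Take $k:=\lceil n\rceil+1$ and $x_j:=\kappa+(j-1)u/2$. These numbers satisfy \eqref{eq:ach}, their sum is at least $L$, and $\log x_j=u+O(\log\omega)$. Proposition \ref{prop:ach} gives $\log(1/\delta)\le(1+o(1))H$.

Conversely, fix $\theta\in(0,1)$, and take $k:=\lfloor\theta n\rfloor$ and $r_j:=\lfloor\kappa/\omega^2\rfloor$. The left-hand side of \eqref{eq:conv} is at most $k\kappa(1+C_2/\omega)+k(k+1)u/4$, which is below $L$ for large $R$. Proposition \ref{prop:conv} gives $\log(1/\delta)\ge(\theta-o(1))H$. Now let $\theta\to1$. \hfill$\square$

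\subsection{Proof of Theorem \ref{thm:single}}
We combine two countable families of networks. The first consists of the networks used in the proof of Theorem \ref{thm:main} for $R=e^n$, $\eta=1/i$, and $K=e$, where $i\ge1$ and $n$ is a sufficiently large integer. The second consists of all networks of depth one in which $\eps,\ell_0,\ell_1$ are powers of two. Denote the members of both families by $\Phi^{(\nu)}$. Let $A_\nu\ge1$ be the least number such that $\Phi^{(\nu)}/A_\nu$ is $(s,e)$-stable. Choose weights $c_\nu>0$ with $\sum c_\nu^2\le1$ and $c_\nu=1/(2ni)$ on the first family. Define
\[
\Phi^\star f:=\Big(\big(c_\nu A_\nu^{-1}\Phi^{(\nu)}f\big)_\nu,\ c_\star\|f\|\Big),\qquad c_\star:=\Big(1-\sum_\nu c_\nu^2A_\nu^{-2}\Big)^{1/2}.
\]
This map is positively homogeneous and norm-preserving, and it is non-expansive on the unit sphere. As in \cite[Section 4]{CIM}, the identity $\|au-bv\|^2=(a-b)^2+ab\|u-v\|^2$ for unit vectors $u,v$ and $a,b\ge0$ shows that it is non-expansive everywhere. Since $\big|\|F_\tau f\|-\|f\|\big|\le C\|D\tau\|_\infty\|f\|$ with $C=C(d)$, it satisfies \eqref{eq:st} with a constant $K(d)$. This proves stability and (a).

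For (c), use the component with $n=\lceil\log R\rceil$ and $i=\lceil1/\eta\rceil$. Its weight changes the logarithm of the margin by $O(\log\log R)$, which is negligible in \eqref{eq:fixed}. The opposite inequality is part of Theorem \ref{thm:main}.

For (b), translates have equal features by \eqref{eq:st}. Conversely, let $\Phi^\star f=\Phi^\star g$. Then $\|f\|=\|g\|$, and we may assume that both norms equal one. For every small $\eps=2^{-I}$, the signals $f$ and $g$ satisfy \eqref{eq:H} for some network of the second family. Proposition \ref{prop:net}(c) thus gives diffeomorphisms $\varphi_n$ with $\|D\varphi_n-\Id\|_\infty\to0$ and $f\circ\varphi_n\to g$ in $L^2(\Rd)$. Put $x_n:=\varphi_n^{-1}(0)$. The maps $\varphi_nt_{x_n}$ fix the origin, and their derivatives tend uniformly to the identity. Approximating $f$ by continuous functions of compact support shows that $f\circ\varphi_nt_{x_n}\to f$. Hence $g\circ t_{x_n}\to f$. The sequence $(x_n)$ is bounded, since otherwise a subsequence of $g\circ t_{x_n}$ would tend weakly to zero. Any limit point $x$ satisfies $g\circ t_x=f$. \hfill$\square$

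\end{document}
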